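# Online Visual-Inertial Self-Calibration under Degenerate Motion: Filter Collapse, a Safe Estimator and Statistical Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Geneva, Zuo and Huang identified motions under which the calibration of a visual-inertial navigation system (VINS) is unobservable. They saw estimates diverge on such motions and left open the design of an algorithm that tolerates them. We address this problem for Gaussian noise of known covariance.

First, we show that the standard formulation, which treats noisy IMU readings as inputs, learns wrong values for unobservable parameters. Consider one-axis rotation in the small-noise limit, with a camera that keeps measuring rotation. The exact posterior of the three unobservable gyroscope intrinsics then concentrates at zero, whatever their true values. Under a condition on the treatment of two biases, the extended Kalman filter drives the gyroscope matrix arbitrarily close to singular.

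Second, given a smooth finite-dimensional model of the motion in a data window, we construct an online estimator of all 40 calibration parameters of the nonlinear system. For every motion in the model, with any prescribed confidence, its error never increases. It obeys explicit error bounds whenever excitation occurs in windows where the calibrated system is well posed. It is nonconvex in general and has a matrix-recursive form for constraints that are affine in the parameters.

Third, suppose window $j$ departs from a degenerate motion by $s_j$ noise standard deviations. In the minimax sense, the usable information is at most of order $\sum_j\min(s_j^2,s_j^4)$, although the Fisher information can have order $\sum_j s_j^2$. For one unknown parameter, under regularity and excitation conditions, this bound is attained over horizons polynomial in the inverse noise level.

## 1. Introduction

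A visual-inertial navigation system fuses an inertial measurement unit (IMU) with a camera. Its accuracy depends on the intrinsics of both sensors, their relative pose, their time offset and the rolling-shutter readout time. These quantities are often poorly known, so they are commonly estimated online with the trajectory (Li et al., 2014).

Yang et al. (2022) analyzed the observability of this full calibration problem and listed degenerate motions, including the planar motion of ground vehicles. In their planar experiments, the estimates of three unobservable gyroscope intrinsics diverged. On a driving sequence, calibrating the IMU intrinsics raised the position error from 13 m to 23 m. They advised against online IMU intrinsic and spatial calibration on most underactuated platforms, and named robust calibration under degenerate motion as future work.

Unobservability alone does not account for such harm, since a parameter about which the data say nothing should keep its prior value. In this paper we ask why estimates move, whether an estimator can be safe on every motion, and how much can be learned when a motion is almost degenerate. Throughout, the noise is Gaussian with known covariance and the calibration is constant. Our contributions are:

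- **Collapse (Theorem 1).** Under one-axis rotation, in the small-noise limit and with persistent visual rotation measurements, the standard posterior concludes that two gyroscope axes have zero gain. We prove a corresponding result for the extended Kalman filter (EKF) when the biases of those axes are negligible or are stored in corrected coordinates. First-estimates Jacobians do not prevent it.
- **A safe estimator (Theorem 2).** For the nonlinear system with a smooth finite-dimensional window model, we give confidence sets that are valid at all times for every admissible motion. With the same confidence, the error of the associated point estimate never increases. Neither property assumes any excitation. Error bounds follow from the excitation in regular windows.
- **The statistical limit (Theorem 3).** Excitation below the noise level contributes through its fourth power. The lower bound holds in the nonlinear model for all horizons. We match it for one parameter, under regularity and excitation conditions, over polynomial horizons. Consequently, a parameter can be observable in every window, with a Cramér–Rao bound tending to zero, and still have no consistent estimator.

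Section 2 reviews related work and Section 3 gives the models. Sections 4, 5 and 6 present the three results, and Sections 7 and 8 discuss their consequences. The longer proofs are in the appendices.

## 2. Related Works

### 2.1 Observability and Degeneracy

Degenerate motions have been identified for spatial-temporal calibration (Yang et al., 2019), IMU intrinsics (Yang et al., 2020), full calibration (Yang et al., 2022) and multi-sensor rigs (Yang et al., 2024). Huai et al. (2022) gave a nonlinear observability analysis of full self-calibration. More recently, Kelly (2026) studied trajectories that hide a measurement delay, and Hailu et al. (2026) quantified the excitation of metric scale. These works concern identifiability and excitation. Our subject is the error that estimators incur when the motion itself must be inferred from noisy data.

### 2.2 Consistent and Observability-Aware Estimation

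First-estimates Jacobians and observability constraints remove spurious information caused by changing linearization points (Huang et al., 2010; Hesch et al., 2014). Ljung (1979) showed that the EKF can be biased as a parameter estimator. Theorem 1 shows a failure that persists under exact inference.

The closest work in aim is that of Maye et al. (2013). They noted that noise can make unobservable directions appear observable, and locked such directions using a numerical rank threshold. Schneider et al. (2019) calibrate on segments selected for their information content. To our knowledge, neither approach has a guarantee covering all motions.

### 2.3 Errors in Variables

The mechanism in Theorem 1 is the attenuation caused by noisy regressors (Fuller, 1987). The unknown motion is an incidental parameter in the sense of Neyman and Scott (1948). In linear models, signal energy of order $\sqrt N$ is a known threshold for total least squares (Gallo, 1982) and for $N$ weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Theorem 3 agrees with this threshold for constant excitation. It also covers nonlinear sensor models and arbitrary excitation profiles.

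Our estimator uses three existing ideas:

- correction of a smooth function for Gaussian noise (Stefanski, 1989; see also Wolter and Fuller, 1982, and Evdokimov and Zeleneev, 2024);
- estimation by pairwise tests (Birgé, 2006);
- monotone updates by projection (Goodwin and Sin, 1984).

## 3. Sensing Models

### 3.1 IMU and Camera

We use the sensor model of Yang et al. (2022). With angular velocity $\boldsymbol\omega$ and specific force $\mathbf a$ in the IMU frame, the readings are

$$
\boldsymbol\omega_m=\mathbf T_w\boldsymbol\omega+\mathbf T_g\mathbf a+\mathbf b_g+\mathbf n_g,\qquad
\mathbf a_m=\mathbf T_a\,{}^a_I\mathbf R\,\mathbf a+\mathbf b_a+\mathbf n_a. \tag{1}
$$

The matrices $\mathbf D_w=\mathbf T_w^{-1}$ and $\mathbf D_a=\mathbf T_a^{-1}$ are upper triangular, and the biases are random walks. A rolling-shutter camera with lens distortion observes unknown landmarks.

The calibration $\theta\in\mathbb R^p$ has $p=40$ entries: 24 IMU intrinsics, 6 extrinsics, the time offset, the readout time and 8 camera intrinsics. Our arguments apply to any $p$.

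The white noises and bias increments are independent Gaussian variables. Their standard deviations are fixed positive multiples of a known level $\sigma\in(0,1]$.

### 3.2 Window Model

In Sections 5 and 6 the data are divided into disjoint windows of fixed length. In each window, the trajectory has finitely many coefficients in a smooth basis, as in continuous-time calibration. The window state $x$ consists of these coefficients and the landmarks, with global yaw and position fixed.

The state ranges over a compact set $X$. The true calibration $\theta^*$ lies in a compact convex set $\Theta$. All windows have the same measurement pattern.

Differencing the IMU readings inside a window removes the initial bias. Stacking the differences with the pixels and whitening gives

$$
Y_j=\mu_j+\sigma\xi_j,\qquad \mu_j=\mu(x_j,\theta^*),\qquad \xi_j\sim\mathcal N(0,I_m). \tag{2}
$$

We assume that $\mu$ is smooth near $X\times\Theta$. The states $x_j\in X$ are arbitrary and may depend on earlier windows through feedback. We require only that $\xi_j$ be independent of $x_1,\dots,x_j,\xi_1,\dots,\xi_{j-1}$.

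Let $M_\theta=\mu(X,\theta)$ be the set of noise-free windows compatible with $\theta$. Call $Y\in\mathbb R^m$ **regular** if the following holds for each $\theta\in\Theta$ with $Y\in M_\theta$: the equation $\mu(x,\theta)=Y$ has exactly one solution in $X$, this solution is interior, and $\partial_x\mu$ is injective there.

Regularity says that navigation with a *known* calibration is well posed. It does not require the calibration to be observable. Fix a compact set $K$ of regular vectors. Windows outside $K$, such as a monocular standstill, are allowed. We simply do not credit them with excitation.

The constants $c,C>0$ may depend on the model and on fixed design choices. In Sections 5 and 6 they do not depend on $\sigma$, the horizon, the confidence level or the sequence of window states.

## 4. Collapse of the Standard Formulation

### 4.1 Small-Noise Limit

Suppose the first two components of $\mathbf T_w\boldsymbol\omega$ vanish, so that the platform rotates about one axis. Call the corresponding gyroscope axes *idle*. Translation is arbitrary, and we take $\mathbf T_g=0$, as in the planar experiments of Yang et al. (2022). The upper-left block

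$$
D(d)=\begin{bmatrix}d_1&d_2\\0&d_3\end{bmatrix}
$$

of $\mathbf D_w$ multiplies only the idle readings, so $d\in\mathbb R^3$ is unobservable.

Give $d$ a fixed prior $\mathcal N(d_0,P_0)$ with $P_0\succ0$. All other initial errors, including those of the landmarks, are Gaussian with standard deviations proportional to $\sigma$. The estimator knows these covariances, and the data follow its own smooth discrete-time kinematics. The errors of the two idle axes are identically distributed, and are independent of each other and of all other errors.

Collect the normalized white noises, initial bias errors and bias increments of the idle axes, up to frame $N$, in a standard Gaussian vector $g$. Its blocks $g_i\in\mathbb R^2$ are ordered in time.

The standard formulation conditions on the IMU readings and subtracts from them an unknown error, which it models as independent of them. Call this modeled error $g'$. The idle axes then act on the trajectory through $\sigma\mathcal D(d)(g-g')$, where $\mathcal D(d)=\operatorname{diag}(D(d),\dots,D(d))$.

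Subtract from the pixels their open-loop prediction with $d=0$, divide by $\sigma$, and let $\sigma\to0$. After whitening the contribution of all the other errors, we obtain

$$
\zeta=A\,\mathcal D(d)(g-g')+\zeta',\qquad \zeta'\sim\mathcal N(0,I), \tag{3}
$$

where the matrix $A=A_N$ is determined by the true motion and the scene. In reality $g'=g$. **The observed $\zeta$ and $g$ are therefore independent standard Gaussian vectors.**

For a block-diagonal matrix $\mathcal B$, define

$$
\Sigma_{\mathcal B}=I+A\mathcal B\mathcal B^\top A^\top,\qquad
J(d,\mathcal B)=\big|\Sigma_{\mathcal B}^{-1/2}\big(\zeta-A\mathcal D(d)g\big)\big|^2. \tag{4}
$$

We consider the exact posterior and an EKF with landmarks in its state and no outlier gating. For the EKF only, we assume one of the following.

- **(B1)** The idle-axis bias errors and their modeled standard deviations are instead $o(\sigma)$. They are then omitted from $g$.
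- **(B2)** The filter stores the corrected bias $D(d)b$ in place of the idle-axis bias $b$, with $b$ measured from its initial estimate.

We allow the filter to use a matrix $B(\hat d)$ in place of $D(\hat d)$ in its noise Jacobians. Here $B$ is any Lipschitz function with two rows. The usual EKF has $B=D$.

**Lemma 1.** *Fix $N$ and the normalized errors, and let $\sigma\to0$. The posterior of $d$ converges in total variation to*

$$
\pi_N(d)\propto \mathcal N(d;d_0,P_0)\,(\det\Sigma_{\mathcal D(d)})^{-1/2}\,e^{-J(d,\mathcal D(d))/2}. \tag{5}
$$

*The EKF estimate of $d$ converges to the minimizer $\hat d_N$ of*

$$
(d-d_0)^\top P_0^{-1}(d-d_0)+J(d,\hat{\mathcal B}). \tag{6}
$$

*Each block of $\hat{\mathcal B}$ is $B(\hat d_t)$, where $t<N$ is the last frame processed before that block enters. The reported covariance converges to $P_N$, the inverse of half the Hessian of (6).*

*Proof.* After scaling by a power of $\sigma$, the likelihood is an average, over the modeled errors, of a bounded Gaussian density evaluated at the scaled pixel residual. This residual converges pointwise to its linearization. Dominated convergence, applied to the likelihood and then to its integral against the prior, gives (5).

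For the EKF, express all deviations other than that of $d$ in units of $\sigma$. The parameter $d$ enters the propagation only through products with quantities of order $\sigma$. By induction, the scaled estimates, Jacobians and covariances converge to those of the Kalman filter for (3), with $\mathcal D(d)g'$ replaced by noise of covariance $\hat{\mathcal B}\hat{\mathcal B}^\top$. The gains converge because the pixel noise bounds the scaled innovation covariances from below. The Kalman recursion solves the batch least-squares problem for whatever values its coefficients take, which gives (6). ∎

The limit is unchanged if the navigation and landmark linearization points are moved by $O(\sigma)$. It therefore also describes a filter with first-estimates Jacobians.

### 4.2 Long-Run Behavior

**Assumption 1.** The dimensions of $\zeta$ and $g$ are $O(N)$, and $\|A\|$ grows at most polynomially in $N$. For large $N$, the $2\times2$ diagonal blocks of $G=A^\top(I+AA^\top)^{-1}A$ satisfy $\sum_iG_{ii}\succeq cNI_2$.

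The last condition says that the camera keeps measuring rotation. Indeed, $G_{ii}$ is the covariance of $\mathbb E[g_i\mid Ag+\zeta']$. It is bounded below whenever some linear function of $Ag+\zeta'$ equals $g_i$ plus an independent error of bounded variance. Inter-frame rotation measurements of bounded error serve this purpose, with consecutive ones combined to cancel the biases.

**Theorem 1.** *In the setting of Section 4.1 and under Assumption 1, the following hold almost surely, whatever the true value of $d$.*

*(a) For every $\varepsilon>0$, $\pi_N(|d|>\varepsilon)\to0$.*

*(b) Under (B1) or (B2), either $\inf_N\sigma_{\min}(B(\hat d_N))=0$, or $\hat d_N\to0$ and $P_N\to0$. Here $\sigma_{\min}$ denotes the smallest singular value.*

*Proof.* See Appendix A. ∎

For the usual choice $B=D$, both alternatives in (b) bring the estimated gyroscope matrix arbitrarily close to singular. If the process noise is evaluated at an invertible nominal calibration, or is kept above any positive floor, then $\hat d_N\to0$ with vanishing reported covariance.

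The cause is that the idle axes report fluctuations that the camera never confirms. Under the modeled independence of $g$ and $g'$, zero gain is the best explanation. Scaling down all sensor errors does not help, because $\sigma$ has cancelled from (3).

The effect can matter long before the collapse is complete. For constant $B$, (6) gives

$$
\mathbb E[\hat d_N\mid g]=P_NP_0^{-1}d_0 .
$$

Take $d_0=(1,0,1)$ and the prior standard deviation $0.003$ used in the simulations of Yang et al. (2022). A 1% fall in the reported variance along $d_0$ then shifts the mean by more than four prior standard deviations. Nearly flat $3\sigma$ bounds can thus accompany a drifting estimate.

## 5. Calibration Estimator

We now return to the nonlinear model (2) at a fixed noise level.

### 5.1 Corrected Window Cost

A **certificate** is a smooth function $f(Y,\theta)\ge0$ that vanishes for $Y$ outside a bounded set and satisfies $f(Y,\theta)=0$ whenever $\theta\in\Theta$ and $Y\in M_\theta$.

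**Lemma 2.** *There is a certificate with $f(Y,\theta)\ge\operatorname{dist}^2(Y,M_\theta)$ on $K\times\Theta$.*

*Proof.* The set $M=\{(Y,\theta):\theta\in\Theta,\ Y\in M_\theta\}$ is compact. Fix $(Y_0,\theta_0)\in K\times\Theta$.

If this point is outside $M$, take a nonnegative bump function, supported away from $M$, that exceeds $\operatorname{dist}^2(Y,M_\theta)$ nearby.

Otherwise, let $x_0$ be the unique solution of $\mu(x,\theta_0)=Y_0$. By compactness, for nearby $(Y,\theta)$ every minimizer of $|Y-\mu(x,\theta)|^2$ over $X$ lies near $x_0$. The Hessian at $x_0$ is $2\,\partial_x\mu^\top\partial_x\mu\succ0$. By the implicit function theorem, the minimizer is unique and smooth in $(Y,\theta)$. Hence $\operatorname{dist}^2(Y,M_\theta)$ is smooth nearby, and we multiply it by a bump function equal to one near $(Y_0,\theta_0)$.

Each function so obtained is a certificate that dominates the squared distance near its point. Sum them over a finite subcover of $K\times\Theta$. ∎

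Thus $f$ is a localized bundle-adjustment cost. Fix such an $f$ and an integer $k\ge1$, and let $\Delta$ be the Laplacian in $Y$. Define

$$
Q_j(\theta)=\frac1{\sigma^2}\sum_{i=0}^k\frac{(-\sigma^2/2)^i}{i!}\,\Delta^if(Y_j,\theta),\qquad
\lambda_j(\theta)=\frac{f(\mu_j,\theta)}{\sigma^2}. \tag{7}
$$

The observed cost $Q_j$ estimates the noise-free misfit $\lambda_j$. For an interval $S$ of $n$ consecutive windows, put $Q_S=\sum_{j\in S}Q_j$ and $\Lambda_S=\sum_{j\in S}\lambda_j$. For $\alpha\in(0,1)$, put

$$
L_S=\log\frac{e\max S}{\alpha\sigma},\qquad \tau_S=\sqrt{nL_S}+n\sigma^{2k}. \tag{8}
$$

**Lemma 3.** *There is a constant $\kappa$, depending only on $f$, $\Theta$ and $k$, with the following property. With probability at least $1-\alpha$, for all intervals $S$ and all $\theta,\theta'\in\Theta$,*

$$
\big|Q_S(\theta)-Q_S(\theta')-\Lambda_S(\theta)+\Lambda_S(\theta')\big|
\le\tfrac12\big(\Lambda_S(\theta)+\Lambda_S(\theta')\big)+\kappa\big(L_S+\tau_S|\theta-\theta'|\big). \tag{9}
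$$

*Proof.* See Appendix B. ∎

### 5.2 Confidence Sets and Update

We discard a calibration only when a competitor beats it by more than noise can explain. Let $\mathcal C_N$ be the set of $\theta\in\Theta$ such that

$$
Q_S(\theta)\le Q_S(\theta')+\kappa\big(L_S+\tau_S|\theta-\theta'|\big) \tag{10}
$$

for all $\theta'\in\Theta$ and all intervals $S\subseteq[1,N]$.

Start from any $\hat\theta_0\in\Theta$. Let $\hat\theta_N$ be the Euclidean projection of $\hat\theta_{N-1}$ onto the convex hull of $\mathcal C_N$. If $\mathcal C_N$ is empty, keep the previous estimate.

The calibrations that even noise-free windows in $S$ could not exclude form the set

$$
Z_S=\{\theta\in\Theta:\ \mu_j\in M_\theta\text{ for all }j\in S\}\ni\theta^*.
$$

**Theorem 2.** *For every $\theta^*\in\Theta$ and every motion in model (2), with probability at least $1-\alpha$, the following hold simultaneously for all $N$ and all intervals $S\subseteq[1,N]$.*

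*(a) Coverage. $Z_{[1,N]}\subseteq\mathcal C_N$.*

*(b) Safety. $|\hat\theta_N-\theta^*|\le|\hat\theta_{N-1}-\theta^*|$. If $\hat\theta_0\in Z_{[1,N]}$, then $\hat\theta_N=\hat\theta_0$.*

*(c) Fit. Every $\theta\in\mathcal C_N$ satisfies*

$$
\Lambda_S(\theta)\le\min_{\theta'\in\Theta}\Big\{3\Lambda_S(\theta')+4\kappa\big(L_S+\tau_S|\theta-\theta'|\big)\Big\}. \tag{11}
$$

*(d) Accuracy. Suppose that, for some $E>0$ and all $\theta\in\Theta$,*

$$
\frac1{\sigma^2}\sum_{j\in S:\ \mu_j\in K}\operatorname{dist}^2(\mu_j,M_\theta)\ge E\operatorname{dist}^2(\theta,Z_S). \tag{12}
$$

*Then every $\theta\in\mathcal C_N$ satisfies*

$$
\operatorname{dist}(\theta,Z_S)\le2\sqrt{\kappa L_S/E}+4\kappa\tau_S/E, \tag{13}
$$

*and the same bound holds for $\operatorname{dist}(\hat\theta_N,\operatorname{conv}Z_S)$.*

*Proof.* Work on the event (9).

(a) If $\theta\in Z_{[1,N]}$, then $\Lambda_S(\theta)=0$. Since $\Lambda_S(\theta')\ge0$, (9) implies (10).

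(b) Projection onto a closed convex set does not increase the distance to any point of that set, and it fixes the points of that set. Apply (a) at each step.

(c) Combining (9) and (10) gives

$$
\tfrac12\Lambda_S(\theta)-\tfrac32\Lambda_S(\theta')\le2\kappa\big(L_S+\tau_S|\theta-\theta'|\big).
$$

(d) In (11), take $\theta'\in Z_S$ nearest to $\theta$, at distance $h$. Lemma 2 and (12) give $Eh^2\le4\kappa(L_S+\tau_Sh)$, which implies (13). The last claim follows because the distance to a convex set is a convex function. ∎

The estimator does not need to know $E$, $Z_S$ or which interval is informative. The quantity $E$ is a nonlinear counterpart of the smallest nonzero eigenvalue of the observability Gramian.

Suppose, for example, that a motion is exactly degenerate in some directions and excites the others at ordinary amplitudes, so that $E\ge cN/\sigma^2$. Every coordinate of $\theta$ that is constant on $Z_{[1,N]}$ is then estimated with error

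$$
O\Big(\sigma\sqrt{L_{[1,N]}/N}+\sigma^{2k+2}\Big).
$$

Since $S$ is arbitrary, accuracy gained during a short maneuver is also retained through any later degenerate stretch.

### 5.3 Recursive Form for Affine Constraints

In general, (10) is nonconvex. Suppose instead that we use a certificate $f=\chi(Y)|r(Y,\theta)|^2$, where $\chi$ is a smooth cutoff and $r$ is affine in $\theta$.

This case includes the parameters that collapse in Section 4. Suppose the camera intrinsics and timing are known, and the pixels $z$ determine the camera's angular velocity through a smooth map $\hat{\boldsymbol\omega}(z)$ on the support of $\chi$. Writing $\partial$ for first differences, (1) gives the residual

$$
r=\partial\boldsymbol\omega_m-\mathbf T_1\,\partial\hat{\boldsymbol\omega}(z)-\mathbf T_2\,\partial\mathbf a_m .
$$

It is affine in the 18 entries of $\mathbf T_1=\mathbf T_w\,{}^I_C\mathbf R$ and $\mathbf T_2=\mathbf T_g\,{}^I_a\mathbf R\,\mathbf D_a$, which we take as the parameters.

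For an affine residual we can write

$$
Q_S(\theta)=\text{const}+2\gamma_S^\top\theta+\theta^\top H_S\theta,\qquad
\Lambda_S(\theta)=(\theta-\theta^*)^\top F_S(\theta-\theta^*).
$$

Take $\kappa$ from Lemma 3 applied to the closed $(1+\operatorname{diam}\Theta)$-neighborhood of $\Theta$. This is allowed because that lemma does not use the vanishing of $f$ on $M_\theta$. With $(H_S)_+$ the positive part of $H_S$, define

$$
V_S=(H_S)_++\kappa\Big(2L_S+\frac{\tau_S^2}{4L_S}\Big)I,\qquad
\mathcal E_S=\big\{\theta:\ |V_S^{-1/2}(\gamma_S+H_S\theta)|^2\le2\kappa L_S\big\}.
$$

**Proposition 1.** *With probability at least $1-\alpha$, every $\mathcal E_S$ contains $\theta^*$ and has the following property. If $F_S\neq0$ has smallest nonzero eigenvalue $E$, then each $\theta\in\mathcal E_S$ with $|\theta-\theta^*|\le\operatorname{diam}\Theta$ lies within $C(\sqrt{L_S/E}+\tau_S/E)$ of $\theta^*+\ker F_S$.*

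*Proof.* See Appendix C. ∎

Projecting onto the possibly unbounded ellipsoid $\mathcal E_S$ whenever a dyadic block $S$ ends therefore never increases the error on this event. The method stores $O(\log N)$ running sums $(\gamma_S,H_S)$ and performs at most two projections per window on average.

## 6. Statistical Limits near Degenerate Motion

The term $\tau_S/E$ in (13) has no counterpart in the Cramér–Rao bound. We now show that a term of order $\sqrt n/E$ is unavoidable.

### 6.1 Perturbed Degenerate Motions

A **degenerate family** assigns to each $\delta\in[-1,1]$ a calibration $\theta(\delta)$, smooth in $\delta$, together with an initial bias, landmarks and a trajectory. We require that all values of $\delta$ give the same noise-free readings. For example, if one angular-velocity component is constant, its scale factor can be traded against the bias.

Perturb the trajectory in window $j$ by an amplitude $u_j\in[-1,1]$, without affecting the readings in other windows. Let $\nu_j(u,\delta)$ be the vector of all noise-free readings in that window, with the bias held at its initial value. Scale it so that the white noise has covariance $\sigma^2I$.

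Then $\nu_j(0,\delta)$ does not depend on $\delta$. We assume that the derivatives of $\nu_j$ of orders one to three are bounded uniformly in $j$.

Fix $\rho\in(0,1]$ and an excitation profile $s_j\in[0,1/\sigma]$. The **risk** of an estimator is its largest mean squared error over $|\delta|\le\rho$ and all choices of signs in $u_j=\pm\sigma s_j$. Define

$$
\mathcal I_N=\sum_{j=1}^N\min(s_j^2,s_j^4). \tag{14}
$$

For the upper bounds, we regard $\delta\in[-1,1]$ as the parameter of model (2), with the window states still unknown. We write $\mu_j(u,\delta)$ for the differenced and whitened form of $\nu_j(u,\delta)$.

**Assumption 2.** The perturbed motions belong to model (2), and the vectors $\mu_j(u,\delta)$ lie in a compact set of regular vectors. For all $j,u,\delta,\delta'$,

$$
\operatorname{dist}\big(\mu_j(u,\delta),M_{\theta(\delta')}\big)\ge c\,|u|\,|\delta-\delta'|. \tag{15}
$$

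Under this assumption, the Fisher information for $\delta$, with the motion as a nuisance parameter, has order $\sum_js_j^2$. The lower bound follows from (15), and the upper bound from $|\partial_\delta\nu_j|\le C|u|$.

### 6.2 Minimax Error

**Theorem 3.** *Consider a perturbed degenerate family as in Section 6.1. The constants below do not depend on $\rho$ or on the profile.*

*(a) For every $N$, every estimator has risk at least $c/(\rho^{-2}+\mathcal I_N)$. This holds even if it uses all the raw data and knows everything except $\delta$, the signs and the white noise. If $\mathcal I_\infty<\infty$, no estimator is consistent for all $\delta$ and all sign sequences.*

*(b) Suppose Assumption 2 holds and $N\le\sigma^{-4k}$. A minimizer of $\sum_{j\le N}\min(1,s_j^2)\,Q_j$ over $[-\rho,\rho]$ has risk at most $C/(\rho^{-2}+\mathcal I_N)$.*

*(c) Suppose in addition that $s_1,\dots,s_N$ consists of $q$ monotone pieces. The estimator of Section 5.2, started at zero and not given the profile, satisfies with probability at least $1-\alpha$*

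$$
(\hat\delta_N-\delta)^2\le\min\big\{\rho^2,\ CqL_{[1,N]}^2/\mathcal I_N\big\}.
$$

*Proof.* See Appendix D. ∎

For a constant amplitude $s<1$, reaching a small error $\varepsilon$ requires at least order $s^{-4}\varepsilon^{-2}$ windows. The Cramér–Rao bound suggests only $s^{-2}\varepsilon^{-2}$.

For $s_j=j^{-1/3}$ under Assumption 2, each noise-free window identifies $\delta$, and the Fisher information grows like $N^{1/3}$. Nevertheless $\mathcal I_\infty<\infty$, so consistent calibration is impossible.

### 6.3 Example: Planar Motion with Small Roll

Take $\mathbf T_g=0$ and $\mathbf T_w=I+\epsilon\delta\,\mathbf e_1\mathbf e_1^\top$. Let a planar motion and its landmarks repeat from window to window, up to yaw and translation, with window state $x^0$. Assume that $\partial_x\mu$ is injective at $x^0$ for $\delta=0$. Assume also that, near $x^0$, the angular-velocity samples are a Lipschitz function of the pixels.

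Add a roll angle $u\phi(t)$ that is supported inside the window and belongs to the trajectory model, with $\dot\phi$ nonconstant on the sample times. Then $\omega_1=u\dot\phi$. Take $X$ to be a small ball about $x^0$, and then take $\epsilon$ and $\phi$ small. Each map $\mu(\cdot,\theta(\delta))$ embeds $X$, and the perturbed windows are regular.

Suppose another state, with parameter $\delta'$, reproduces the window within $\eta$. The pixels force its angular velocities to be within $C\eta$ of the true ones. The gyroscope differences then give $\epsilon|\delta-\delta'|\,|u|\,|\partial\dot\phi|\le C\eta$, which is (15).

## 7. Discussion: When Is Online Self-Calibration Safe?

The results separate the limits of a particular estimator from those of the problem.

- Theorem 1 supports the warning of Yang et al. (2022) for the standard formulation. It shows that more accurate inference within that formulation does not remove the danger.
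- Under model (2), the warning does not extend to all estimators. Theorem 2 allows calibration to remain switched on for every admissible motion.
- The observability Gramian overstates the value of excitation below the noise level. In the setting of Theorem 3, the relevant quantity is (14).

The results have several limitations. Theorem 1 takes $\sigma\to0$ before $N\to\infty$. Its part (a) includes random-walk biases of order $\sigma$, but part (b) does not cover an EKF that stores such biases in uncorrected coordinates. We have run no experiments, so we do not claim that this mechanism accounts for all the reported divergence.

The constant $\kappa$ is determined by derivative bounds on $f$ and has not been evaluated numerically. The noise model also matters. If the covariance of $\xi_j$ differs from $I$ by at most $\varepsilon\le1/2$ in norm, Gaussian interpolation adds $C\varepsilon h$ to the bias bound (16) below. Theorem 2 then holds with a larger $\kappa$ and with $\varepsilon n$ added to $\tau_S$. Outliers and motions outside the window model are not covered.

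## 8. Conclusions and Future Work

Under one-axis rotation and the conditions of Theorem 1, the standard formulation of VINS self-calibration mistakes gyroscope noise for excitation and collapses. In a smooth window model with known Gaussian noise, this failure is avoidable. One estimator is safe for every admissible motion and learns from the excitation in regular windows. For one weakly excited parameter, and over polynomial horizons, we determined the minimax error up to constants.

Open questions include an efficient implementation for all 40 parameters, the remaining EKF bias case, and comparable guarantees for calibrations that drift over time.

## Appendix A: Proof of Theorem 1

We use the standard tail bound for Gaussian quadratic forms. A form in $O(N)$ independent standard Gaussian variables, whose matrix has norm at most one, differs from its mean by more than $N^{3/4}$ with probability at most $2e^{-c\sqrt N}$. By Borel–Cantelli, $|\zeta|^2+|g|^2\le CN$ for all large $N$, almost surely.

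### A.1 The posterior

For fixed $d$, the vector $\zeta-A\mathcal D(d)g$ is centered Gaussian with covariance $\Sigma_{\mathcal D(d)}$. Thus $J(d,\mathcal D(d))$ is chi-squared with $m_N=\dim\zeta$ degrees of freedom.

On $|d|\le N$, its Lipschitz constant is at most $|\zeta|^2+|g|^2$ times a polynomial in $N$. A union bound over a grid of polynomial size gives, almost surely,

$$
\sup_{|d|\le N}|J(d,\mathcal D(d))-m_N|=o(N).
$$

We have $G\preceq A^\top A$, $G\preceq I$ and $\|D(d)\|_F=|d|$. Writing $\mathcal D=\mathcal D(d)$ and using $\log(1+x)\ge x/(1+x)$, we get

$$
\log\det\Sigma_{\mathcal D}
\ge\log\det\big(I+\mathcal D^\top G\mathcal D\big)
\ge\frac{\operatorname{tr}(\mathcal D^\top G\mathcal D)}{1+|d|^2}
\ge\frac{cN|d|^2}{1+|d|^2}.
$$

In the other direction, $\log\det\Sigma_{\mathcal D}\le m_N\|A\|^2|d|^2\le1$ when $|d|\le N^{-C}$, for a large enough $C$.

Multiply the right side of (5) by $e^{m_N/2}$. Its integral is:

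- at least $e^{-o(N)}$ on $|d|\le N^{-C}$;
- at most $e^{-c_\varepsilon N+o(N)}$ on $\varepsilon<|d|\le N$, with $c_\varepsilon>0$;
- at most $e^{CN-cN^2}$ on $|d|>N$, by the Gaussian prior tail.

This proves (a).

### A.2 The filter

It suffices to work, for each rational $\varepsilon_0>0$, on the event that $\sigma_{\min}(B(\hat d_t))\ge\varepsilon_0$ for all $t$. The difficulty is that $\hat{\mathcal B}$ depends on the data. We show that it lies close to a small deterministic family.

**Step 1: the estimate varies slowly.** Write $\hat d_t-\hat d_{t-1}=K_te_t$, where $e_t$ is the normalized innovation. Then $K_tK_t^\top=P_{t-1}-P_t$.

The sum $\sum_{t\le N}|e_t|^2$ equals the minimum of (6). Evaluating (6) at $d=0$ bounds it by $d_0^\top P_0^{-1}d_0+|\zeta|^2$. By Cauchy–Schwarz, for large $N$,

$$
\sum_{t\le N}|\hat d_t-\hat d_{t-1}|\le\sqrt{\operatorname{tr}P_0}\,\Big(\sum_{t\le N}|e_t|^2\Big)^{1/2}\le C\sqrt N .
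$$

**Step 2: discretization.** Fix $\eta\in(0,1)$. Round the sequence $(\hat d_t)_{t<N}$ to a fixed grid, changing the rounded value only when the sequence has moved a fixed distance since the last change. Choose the mesh and this distance so small that each block of $\hat{\mathcal B}$ changes by at most $\eta\varepsilon_0$.

There are $O(\sqrt N)$ changes. Each is specified by a time and one of $O(N^{3/2})$ grid points. The rounded matrix $\mathcal B$ therefore belongs to a deterministic family of size $e^{O(\sqrt N\log N)}$.

For all $v$ we have $|(\mathcal B-\hat{\mathcal B})^\top v|\le\eta|\hat{\mathcal B}^\top v|$. Hence

$$
(1-\eta)^2\Sigma_{\hat{\mathcal B}}\preceq\Sigma_{\mathcal B}\preceq(1+\eta)^2\Sigma_{\hat{\mathcal B}}.
$$

**Step 3: zero is almost optimal.** Put $\Gamma(\mathcal B)=J(0,\mathcal B)-\min_dJ(d,\mathcal B)$. Step 2 and $J(0,\mathcal B)\le|\zeta|^2$ give

$$
\Gamma(\hat{\mathcal B})\le(1+\eta)^2J(0,\mathcal B)-(1-\eta)^2\min_dJ(d,\mathcal B)\le\Gamma(\mathcal B)+4\eta|\zeta|^2 .
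$$

For deterministic $\mathcal B$, we have $\Gamma(\mathcal B)=|\Pi\Sigma_{\mathcal B}^{-1/2}\zeta|^2$, where $\Pi$ is an orthogonal projector of rank at most three that depends only on $g$. Since $\Sigma_{\mathcal B}\succeq I$ and $\zeta$ is independent of $g$, this variable is stochastically dominated by $\chi^2_3$.

By a union bound and Borel–Cantelli, its maximum over the family is eventually at most $N^{3/4}$. Letting $\eta\to0$ along a sequence gives $\Gamma(\hat{\mathcal B})=o(N)$.

Define $\Psi$ by $\Psi d=A\mathcal D(d)g$. Then

$$
P_N^{-1}=P_0^{-1}+\Psi^\top\Sigma_{\hat{\mathcal B}}^{-1}\Psi,\qquad
\hat d_N=P_N\big(P_0^{-1}d_0+\Psi^\top\Sigma_{\hat{\mathcal B}}^{-1}\zeta\big).
$$

It follows that

$$
|P_N^{-1/2}\hat d_N|\le|P_0^{-1/2}d_0|+\Gamma(\hat{\mathcal B})^{1/2}=o(\sqrt N).
$$

**Step 4: the reported information grows.** Let $R_N=\max_{t<N}|\hat d_t|$. Since $B$ is Lipschitz, $\Sigma_{\hat{\mathcal B}}\preceq C(1+R_N^2)(I+AA^\top)$. Therefore

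$$
d^\top P_N^{-1}d\ge\frac{g^\top\mathcal D(d)^\top G\,\mathcal D(d)g}{C(1+R_N^2)} .
$$

The numerator is a quadratic form in $d$ with mean at least $cN|d|^2$. Each of its coefficients is almost surely within $o(N)$ of its mean. Thus $P_N\preceq C(1+R_N^2)N^{-1}I$ for large $N$.

With Step 3, this gives $|\hat d_N|\le o(1)(1+R_N)$. Eventually $|\hat d_N|\le(1+R_N)/2$, so $R_N$ is bounded. Hence $\hat d_N\to0$ and $P_N\to0$. ∎

## Appendix B: Proof of Lemma 3

Fix $\theta\ne\theta'$, and put $h=|\theta-\theta'|$ and $\psi=f(\cdot,\theta)-f(\cdot,\theta')$. All derivatives of $\psi$ up to order $2k+2$ are bounded by $Ch$.

Condition on the past and on $x_j$. Regard $W_j=Q_j(\theta)-Q_j(\theta')$ as a function of $\xi_j$, and write $\mathbb E_j$ for the conditional expectation.

**Mean.** Define

$$
\varphi(t)=\mathbb E_j\sum_{i=0}^k\frac{(-t/2)^i}{i!}\,\Delta^i\psi(\mu_j+\sqrt t\,\xi_j).
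$$

By the heat equation, its derivative telescopes:

$$
\varphi'(t)=\frac{(-t/2)^k}{2\,k!}\,\mathbb E_j\Delta^{k+1}\psi(\mu_j+\sqrt t\,\xi_j).
$$

Integrating over $[0,\sigma^2]$ and dividing by $\sigma^2$ gives

$$
\big|\mathbb E_jW_j-\lambda_j(\theta)+\lambda_j(\theta')\big|\le C\sigma^{2k}h. \tag{16}
$$

**Fluctuation.** Differentiating (7) gives

$$
|\nabla_\xi W_j|\le\sigma^{-1}|\nabla\psi(\mu_j)|+Ch(1+|\xi_j|). \tag{17}
$$

A nonnegative function on $\mathbb R^m$ whose Hessian is bounded by $C$ satisfies $|\nabla f|^2\le2Cf$. Hence

$$
|\nabla_\xi W_j|^2\le C\big(\lambda_j(\theta)+\lambda_j(\theta')+h^2(1+|\xi_j|^2)\big).
$$

The Maurey–Pisier inequality (Pisier, 1986) states that a Lipschitz function $W$ of a standard Gaussian vector satisfies

$$
\mathbb E\,e^{t(W-\mathbb EW)}\le\mathbb E\,e^{\pi^2t^2|\nabla W|^2/8}.
$$

Also, $\mathbb Ee^{v|\xi_j|^2}\le e^{2mv}$ for $0\le v\le1/4$. Since $h\le\operatorname{diam}\Theta$, there are constants $t_0,C_1>0$ such that

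$$
\mathbb E_je^{t(W_j-\mathbb E_jW_j)}\le\exp\big\{C_1t^2\big(\lambda_j(\theta)+\lambda_j(\theta')+h^2\big)\big\},\qquad|t|\le t_0 .
$$

Decrease $t_0$ so that $C_1t_0\le1/2$. Fix $S$, $\ell>0$ and $0<t\le t_0$. Markov's inequality for the resulting exponential supermartingales shows that, with probability at least $1-2e^{-\ell}$,

$$
\Big|\sum_{j\in S}(W_j-\mathbb E_jW_j)\Big|\le C_1t\big(\Lambda_S(\theta)+\Lambda_S(\theta')+nh^2\big)+\ell/t .
$$

Choose the deterministic value $t=\min\{t_0,\sqrt{\ell/n}/h\}$. The right side is then at most

$$
\tfrac12\big(\Lambda_S(\theta)+\Lambda_S(\theta')\big)+C\big(\ell+h\sqrt{n\ell}\big).
$$

**Uniformity.** Take a $(\sigma^2/n)$-net of $\Theta$ with at most $(Cn/\sigma^2)^p$ points. Put $\ell=C_2L_S$, with $C_2$ so large that the total failure probability over pairs of net points is at most $\alpha/(2(\max S)^3)$.

Exactly $i$ intervals have right endpoint $i$. The total failure probability over all intervals is therefore at most $\sum_i\alpha/(2i^2)<\alpha$.

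The functions $Q_S$ and $\Lambda_S$ are $(Cn/\sigma^2)$-Lipschitz, and $\tau_S\sigma^2/n\le2L_S$. Passing from net points to arbitrary points thus costs at most $CL_S$. Adding (16) over $j\in S$ proves (9). ∎

## Appendix C: Proof of Proposition 1

Work on the event (9) for the enlarged parameter set, and drop the subscript $S$.

Let $\Lambda(\theta')=0$ and $|\theta'-\theta^*|\le\operatorname{diam}\Theta$. Put $\beta=\gamma+H\theta'$. For $|v|\le1$, (9) gives

$$
2\beta^\top v-v^\top Hv=Q(\theta')-Q(\theta'-v)\le\kappa(L+\tau|v|)\le2\kappa L+\frac{\kappa\tau^2}{4L}|v|^2 .
$$

Thus $2\beta^\top v-v^\top Vv\le2\kappa L$.

If $\beta\neq0$, take $v$ to be the positive multiple of $V^{-1}\beta$ with $v^\top Vv=2\kappa L$. It satisfies $|v|\le1$ because $V\succeq2\kappa LI$. We obtain $\beta^\top V^{-1}\beta\le2\kappa L$. Hence $\theta'\in\mathcal E$, and in particular $\theta^*\in\mathcal E$.

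The distance bound is immediate if $E<4\kappa(L+\tau)$, so assume the reverse inequality. For a unit vector $v$, apply (9) to the pairs $(\theta^*\pm v,\theta^*)$ and average. This gives

$$
v^\top Hv\ge\tfrac12v^\top Fv-\kappa(L+\tau).
$$

The right side is at least $E/4$ when $v\perp\ker F$.

Let $\theta'$ be the projection of $\theta$ onto $\theta^*+\ker F$, and put $u=\theta-\theta'$. Both points belong to $\mathcal E$, so $u^\top HV^{-1}Hu\le8\kappa L$.

Now $HV^{-1}H=\varphi(H)$, where $\varphi(x)=x^2/(x_++b)$ and $b=\kappa(2L+\tau^2/(4L))$. This function is convex on $\mathbb R$ and increasing on $[0,\infty)$. Jensen's inequality in an eigenbasis of $H$ gives $|u|^2\varphi(E/4)\le8\kappa L$. Since $L\le CE$, it follows that $|u|^2\le C(L/E+\tau^2/E^2)$. ∎

## Appendix D: Proof of Theorem 3

### D.1 Lower bound

Reveal the bias increments and subtract them from the readings. Their law does not depend on $\delta$ or on the signs. Draw the signs independently and uniformly, so that the windows are independent given $\delta$.

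For one window, write

$$
\sigma^{-1}\big(\nu_j(\pm\sigma s_j,\delta)-\nu_j(0,\delta)\big)=a(\delta)\pm v(\delta).
$$

With dots denoting derivatives in $\delta$, Taylor's theorem gives

$$
|v|\le Cs_j,\qquad|\dot v|\le Cs_j,\qquad|\dot a|\le C\sigma s_j^2 .
$$

The term $\nu_j(0,\delta)$ does not depend on $\delta$. After removing it and dividing by $\sigma$, the observation is $a+W$. Here $W=\epsilon v+\xi$, with $\epsilon$ a uniform sign and $\xi$ standard Gaussian. Its density is proportional to $e^{-(|W|^2+|v|^2)/2}\cosh(v^\top W)$, so the score is

$$
\dot a^\top\big(W-v\tanh(v^\top W)\big)+\dot v^\top\big(W\tanh(v^\top W)-v\big).
$$

Since $\mathbb E[\epsilon\mid W]=\tanh(v^\top W)$, these two terms are $\mathbb E[\dot a^\top\xi\mid W]$ and $\mathbb E[\epsilon\dot v^\top\xi\mid W]$. They are centered, and their variances are at most

$$
|\dot a|^2\le C\sigma^2s_j^4\le C\min(s_j^2,s_j^4)\qquad\text{and}\qquad|\dot v|^2\le Cs_j^2 .
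$$

When $s_j\le1$, the inequality $|\tanh x|\le|x|$ gives a better bound on the second variance:

$$
\mathbb E\big[(\dot v^\top W)^2(v^\top W)^2\big]\le|\dot v|^2|v|^2\max_{|e|=1}\mathbb E(e^\top W)^4\le Cs_j^4 .
$$

The Fisher information of the whole mixture experiment is therefore at most $C\mathcal I_N$.

The van Trees inequality (Gill and Levit, 1995) applies to a smooth model and a smooth prior density that vanishes at the ends of its interval. It bounds the Bayes mean squared error below by the reciprocal of the sum of the average Fisher information and the Fisher information of the prior.

The prior $\rho^{-1}\cos^2(\pi\delta/(2\rho))$ on $[-\rho,\rho]$ has information $\pi^2/\rho^2$. Hence the Bayes risk, and so the worst-case risk, is at least $1/(\pi^2\rho^{-2}+C\mathcal I_N)$.

Finally, suppose an estimator is consistent for all $\delta$ and all sign sequences, and clip it to $[-\rho,\rho]$. Its Bayes risk tends to zero by bounded convergence. This is impossible if $\mathcal I_\infty<\infty$.

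### D.2 Upper bound

Put $w_j=\min(1,s_j^2)$ and $U(t)=\sum_jw_j\big(Q_j(t)-\lambda_j(t)\big)$ for $t\in[-1,1]$. Lemma 2 and (15) give

$$
\sum_jw_j\lambda_j(t)\ge c\,\mathcal I_N(t-\delta)^2 .
$$

Since $\lambda_j(\delta)=0$, the minimizer $\hat\delta$ satisfies

$$
c\,\mathcal I_N(\hat\delta-\delta)^2\le U(\delta)-U(\hat\delta)\le|\hat\delta-\delta|\sup_t|U'(t)|. \tag{18}
$$

The unperturbed vector $\mu_j(0,\delta)$ lies in $M_{\theta(t)}$ for every $t$. It therefore minimizes $f(\cdot,t)$, and $\nabla_Yf(\mu_j(0,\delta),t)=0$ for all $t$. For $i=1,2$, the function $\psi=\partial_t^if(\cdot,t)$ consequently satisfies $|\nabla\psi(\mu_j)|\le C\sigma s_j$.

The calculations (16) and (17) apply to this $\psi$ with $h$ replaced by one. Together with the Gaussian Poincaré inequality $\operatorname{Var}W\le\mathbb E|\nabla W|^2$ and the independence of the windows, they give

$$
\mathbb E\,U^{(i)}(t)^2\le C\sum_jw_j^2(1+s_j^2)+C\sigma^{4k}\Big(\sum_jw_j\Big)^2\le C\,\mathcal I_N .
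$$

The last step uses $w_j^2(1+s_j^2)\le2\min(s_j^2,s_j^4)$, Cauchy–Schwarz and $N\sigma^{4k}\le1$.

Since $\sup|U'|^2\le C\int_{-1}^1(U'^2+U''^2)\,dt$, we have $\mathbb E\sup|U'|^2\le C\mathcal I_N$. By (18), the risk is at most $C/\mathcal I_N$. It is also at most $4\rho^2$, which proves (b).

### D.3 Adaptation

Write $L=L_{[1,N]}$ and work on the event of Theorem 2. Part (b) of that theorem gives the bound $\rho^2$, so we may assume $\mathcal I_N\ge2$.

The windows with $s_j<1/N$ contribute at most one to $\mathcal I_N$. The others split into at most $CqL$ intervals, on each of which $s_j\in[s,2s)$ for some $s$. One such interval $S$, of length $n$, satisfies

$$
n\min(s^2,s^4)\ge\frac{\mathcal I_N}{CqL}.
$$

By (15), $Z_S=\{\delta\}$ and (12) holds with $E=cns^2$. Since $n\le\sigma^{-4k}$, we have $\tau_S\le2\sqrt{nL}$. Now (13) gives

$$
(\hat\delta_N-\delta)^2\le C\Big(\frac{L}{ns^2}+\frac{L}{ns^4}\Big)\le\frac{CqL^2}{\mathcal I_N}.\qquad∎
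$$
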